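# VC Dimension of the Restricted Boltzmann Machine

Claude

*Autonomous unpublished manuscript*

### Arbitrarily small weights and CD-1 approximation

## Abstract

Zhang (2015) gave a bound on the Rademacher complexity of a norm-bounded restricted Boltzmann machine under single-step contrastive divergence (CD-1). The bound involves the VC dimension of a compositional class $\mathcal T$, which was left open. We show that this dimension is $\Theta(km\log(km))$ whenever the numbers $k$ and $m$ of visible and hidden units are polynomially related. The constants do not depend on the norm bound, however small it is. The pseudo-dimension of the exact log-likelihood has the same order. Both results come from a superlinear lower bound for smooth one-hidden-layer networks with weights arbitrarily close to zero, where earlier lower bounds were linear in the number of weights. Over a range of small margins $\gamma$, we also show that the fat-shattering dimension of $\mathcal T$ is $\Theta(km\log\log(1/\gamma))$.

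## 1 Introduction

The restricted Boltzmann machine (RBM) models $k$ binary visible units by coupling them to $m$ binary hidden units [Smolensky, 1986]. Because its partition function is hard to compute, it is commonly trained by contrastive divergence [Hinton, 2002], which compares each observation with a reconstruction of it.

Zhang [2015] studied RBMs in which every column of the weight matrix has $\ell_1$-norm at most $W$. For the exact likelihood, his Rademacher bound depends only logarithmically on $k$. For mean-field CD-1, his Corollary 1 states the bound

$$\frac{W}{\sqrt n}\Big(m\sqrt{2\ln k}+k\sqrt{2\,\mathrm{VC}(\mathcal T)\ln(n+1)}\Big),\tag{1}$$

where $n$ is the sample size and $\mathcal T$ is a class of sigmoid networks with one hidden layer, tied weights and no biases. He asked for $\mathrm{VC}(\mathcal T)$.

The method of Bartlett and Williamson [1996] gives the upper bound $O(km\log(km))$ without using the norm constraint. One might expect the constraint to help, because the known superlinear lower bounds use strongly nonlinear units. Those of Maass [1994] and Sakurai [1993] concern threshold units and pass to sigmoids by making the weights large. The deep networks of Koiran and Sontag [1997] also simulate thresholds, and Bartlett et al. [2019] use the corner of the ReLU. Li et al. [2026] simulate certain threshold circuits by sigmoid circuits with bounded integer weights, but their polynomial overhead in size is too large for the present question. In $\mathcal T$, every hidden unit receives an input in $[-W,W]$, so for small $W$ it is almost linear.

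The closest earlier work is by Lee, Bartlett and Williamson [1995]. They proved lower bounds for smooth two-layer networks that remain valid for arbitrarily small parameters. Their bounds are linear in the number of parameters, and we know of no superlinear bound in that regime.

Our aim is to show that small weights do not reduce the order of the dimension. For every $W>0$ we prove

$$\mathrm{VC}(\mathcal T)\ \ge\ \frac{km}{128}\Big\lfloor\frac{L}{12}\Big\rfloor,\qquad L=\min\Big\{\log k,\ \log m,\ \frac{k}{\log m}\Big\}.\tag{2}$$

This matches the upper bound when $k$ and $m$ are polynomially related. We then determine the cost in margin, which is the quantity that small weights are known to control [Bartlett, 1998].

As in Koiran and Sontag [1997] and Bartlett, Maiorov and Meir [1998], part of the input selects a weight that stores several labels. The new step is the decoding. A linear combination of $R$ translates of the activation can read $\log R$ bits from a small weight, but it seems to require $R$ units. We obtain it at constant amortized cost by placing the units on a finite affine plane. Summing over the *other* points on $R$ lines through a point $p$ gives $R$ full line sums, minus $R$ translates belonging to $p$. There are few line sums, so additional units can cancel them. This use of shared sums is in the spirit of index coding [Bar-Yossef et al., 2011].

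## 2 Preliminaries

Throughout, $k,m\ge2$, $\log$ has base two, $[n]=\{1,\dots,n\}$, and $\sigma(u)=1/(1+e^{-u})$. We write $\mathbf W_v$ for the $v$-th column of $\mathbf W$. We begin with three measures of capacity.

**Definition 1.** Let $\mathcal F$ be a class of real functions on $\{0,1\}^k$.

- $\mathrm{VC}(\mathcal F)$ is the VC dimension of the sets $\{x:f(x)>\eta\}$, for $f\in\mathcal F$ and $\eta\in\mathbb R$ [Vapnik, 1995].
- $\mathrm{Pdim}(\mathcal F)$ is the largest size of a set $S$ that, for some $\eta:S\to\mathbb R$, is shattered by the sets $\{x:f(x)>\eta(x)\}$.
- $\mathrm{fat}_\gamma(\mathcal F)$ is the largest size of a set $S$ with the following property for some $\eta:S\to\mathbb R$. For each labeling $\omega:S\to\{\pm1\}$, some $f\in\mathcal F$ satisfies $\omega\cdot(f-\eta)\ge\gamma$ on $S$.

The two classes of Zhang [2015] are as follows. Fix $W>0$ and $B\ge0$.

**Definition 2.** The RBM with parameters $\theta=(\mathbf b,\mathbf c,\mathbf W)$, where $\mathbf W\in\mathbb R^{k\times m}$, has log-likelihood

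$$\ln p_\theta(x)=x^\top\mathbf b+\sum_{v=1}^m\ln\big(1+e^{x^\top\mathbf W_v+c_v}\big)-\ln Z_\theta,$$

where $Z_\theta$ normalizes $p_\theta$ on $\{0,1\}^k$. The class $\mathcal L$ consists of these functions with $\|\mathbf b\|_1\le B$ and $\max_v\|\mathbf W_v\|_1\le W$.

**Definition 3.** The mean-field reconstruction of $x$ has coordinates

$$\tilde x_u=\sigma\Big(\sum_{v=1}^m\mathbf W_{uv}\,\sigma(x^\top\mathbf W_v)\Big).$$

The class $\mathcal T$ consists of the functions $x\mapsto\mathbf W_{uv}\tilde x_u$, where $u\in[k]$, $v\in[m]$, and every column of $\mathbf W$ has $\ell_1$-norm at most $W$.

Each function in $\mathcal T$ has constant sign, so nonzero thresholds are needed to give its VC dimension content. Our lower bounds for $\mathcal T$ use one fixed threshold and one fixed pair $(u,v)$. They therefore also hold for its pseudo-dimension.

The construction works for many activations.

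**Definition 4.** A real-analytic function $\phi:\mathbb R\to\mathbb R$ is *admissible* if it satisfies no nonzero homogeneous linear differential equation with constant coefficients.

Solutions of such equations are entire, whereas $\sigma$ has a pole at $i\pi$. Hence $\sigma$ and its antiderivative $\ln(1+e^u)$ are admissible.

Finally, our upper bounds use the following form of Warren's theorem.

**Fact 1** [Anthony and Bartlett, 1999, Theorem 8.3]. *If $P_1,\dots,P_n$ are real polynomials of degree at most $d\ge1$ in $\nu\le n$ variables, then $(\mathbf 1[P_i>0])_{i\le n}$ takes at most $2(2end/\nu)^\nu$ values.*

In particular, if at most $2^\nu$ such lists together produce all $2^n$ patterns, then $2^{n/\nu}\le8ed\,n/\nu$. This gives $n=O(\nu\log(2d))$.

## 3 Pseudo-dimension of the Likelihood

In this section we construct a shattered set for networks of the form

$$f_{\mathbf W}(x)=\sum_v\phi(x^\top\mathbf W_v),$$

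with $\phi$ admissible, and apply it to $\mathcal L$. The lower bound (2) is trivial if $L<12$. We therefore fix an integer $1\le\ell\le L/12$ and put $R=2^\ell$. Each storage weight will hold $\ell$ labels.

**Lemma 1.** *There are an integer $1\le D\le\log m$ and a power of two $q\ge R^2$ such that*

$$K=\lceil k/2\rceil,\qquad N=3\ell D,\qquad H=q^2\binom ND$$

*satisfy $m/64<H\le m/16$ and $K+N+\ell q^2\le k-1$.*

*Proof.* Put $g(D)=\binom{3\ell D}{D}\ge2^D$. Since $m\ge2^{12\ell}$, we have $16^\ell g(1)\le m/16$. Take the largest $D$ with $16^\ell g(D)\le m/16$, and then the largest power of two $q$ with $q^2g(D)\le m/16$. This gives $D\le\log m$, $q\ge4^\ell$ and the bounds on $H$.

We have $\binom{n+1}D\le2\binom nD$ for $n\ge2D$. Therefore

$$g(D+1)=3\ell\binom{N+3\ell-1}{D}\le3\ell\,2^{3\ell-1}g(D)\le16^\ell g(D).$$

By maximality of $D$, $q^2g(D)<16^\ell g(D+1)$, so $q^2<2^{8\ell}$. Since $k\ge2^{12\ell}$, it follows that $\ell q^2\le2^{9\ell}\le k/8$. Also $N\le3\ell\log m\le k/4$. The last inequality of the lemma follows. ∎

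**The sample.** Let $S$ consist of the points indexed by

$$(a,y,p,r),\qquad a\in[K],\quad y\subseteq[N],\ |y|=D,\quad p\in\mathbb F_q^2,\quad r\in[\ell].$$

Such a point is the concatenation of the unit vector $e_a$, the indicator vector of $y$, the unit vector $e_{(p,r)}$, and zeros. By Lemma 1, $x_k=0$ on $S$ and

$$|S|=KH\ell\ge km\ell/128.\tag{3}$$

Choose $R$ of the $q+1$ directions in the plane $\mathbb F_q^2$ and number them $1,\dots,R$. A *line* will mean one of the $Rq$ affine lines in these directions. We write $s(\lambda)$ for the direction of a line $\lambda$.

**The space of cancellable functions.** We use three kinds of *features*. Each is a linear form in $x$, with coefficients in $\{0,1\}$, that takes values in $\{0,1\}$ on $S$.

- The *set features* are $\mathbf 1[i\in y]$, for $i\in[N]$.
- The *coarse features* are $\mathbf 1[p=j]$, for $j\in\mathbb F_q^2$, and $\mathbf 1[p\in\lambda,\ r=r']$, for lines $\lambda$ and $r'\in[\ell]$.
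- The *fine features* are $\mathbf 1[p=j,\ r=r']$, for $j\in\mathbb F_q^2$ and $r'\in[\ell]$.

Features of different kinds are treated as distinct even if they agree as functions. Let $\mathcal D$ be the family of sets of features that consist of either

- at most $D$ set features and at most one coarse feature, or
- at most $D-1$ set features and one fine feature.

This family is closed under taking subsets. For $I\in\mathcal D$ put $\xi^I=\prod_{\xi\in I}\xi$. Let $\mathcal J$ be the vector space of functions on $S$ of the form

$$J=\sum_{I\in\mathcal D}\kappa_I(a)\,\xi^I.$$

Let $\|J\|$ be the minimum of $\max_a\sum_I|\kappa_I(a)|$ over these representations. Every function of $(a,y,p)$ alone belongs to $\mathcal J$, since $\mathbf 1[A\subseteq y]=\mathbf 1[A=y]$ when $|A|=D$.

**Remark 1.** $|\mathcal D|\le7H$.

*Proof.* For $1\le d\le D$ we have $\binom N{d-1}/\binom Nd\le1/(2\ell)$. Hence $\sum_{d<D}\binom Nd\le\binom ND/\ell$. There are $q^2+\ell Rq\le2q^2$ coarse features and $\ell q^2$ fine features. Thus

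$$|\mathcal D|\le(1+2q^2)\cdot2\binom ND+q^2\binom ND\le7H.\qquad∎$$

**The two networks.** Fix real numbers $\tau$ and $t_0$. Write

$$\Delta\phi(u)=\phi(u+\tau)-\phi(u),\qquad\chi=\Delta^D\phi.$$

Expanding powers of $1+\Delta$ gives, for any set $I$ of features,

$$\phi\Big(u+\tau\sum_{\xi\in I}\xi\Big)=\sum_{I'\subseteq I}\xi^{I'}\Delta^{|I'|}\phi(u).\tag{4}$$

Given a matrix $T\in\mathbb R^{\ell\times R}$, put $M_j(p,r)=T_{rs}$ if $p\ne j$ and $p-j$ has direction $s\in[R]$. Put $M_j(p,r)=0$ otherwise. For real arrays $\alpha$ and $\beta$, define

$$F_{\alpha,T}=\sum_{\substack{A\subseteq[N]\\|A|=D}}\ \sum_{j\in\mathbb F_q^2}\phi\big(\alpha_{A,j}(a)+\tau|A\cap y|+M_j(p,r)\big),$$

$$G_\beta=\sum_{I\in\mathcal D}\phi\Big(t_0+\beta_I(a)+\tau\sum_{\xi\in I}\xi\Big).$$

The network $F$ will store the labels, and $G$ will cancel unwanted terms. Every argument of $\phi$ is a linear form in $x$ on $S$. Thus $F_{\alpha,T}+G_\beta=f_{\mathbf W}$ on $S$, for a matrix with zero last row and $H+|\mathcal D|\le8H\le m/2$ columns. Each entry of this matrix is one of

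$$0,\qquad\tau,\qquad\alpha_{A,j}(a),\qquad T_{rs},\qquad t_0+\beta_I(a).\tag{5}$$

The next lemma is the main step. Modulo $\mathcal J$, a single unit of $F$ acts as a sum of $R$ translates of $\chi$.

**Lemma 2.** *On $S$,*

$$F_{\alpha,T}=-\sum_{s=1}^R\chi\big(\alpha_{y,p}(a)+T_{rs}\big)+J_{\alpha,T},\qquad J_{\alpha,T}\in\mathcal J.\tag{6}$$

*If $|\phi'|\le1$, then $\|J_{\alpha,T}-J_{\alpha,T'}\|\le H^3\max_{r,s}|T_{rs}-T'_{rs}|$.*

*Proof.* Fix $a$ and omit it from the notation. Apply (4) to the set features in each unit $(A,j)$. The terms indexed by proper subsets of $A$ add up to

$$\sum_{A,j}\ \sum_{A'\subsetneq A}\ \sum_{j',r'}\mathbf 1[A'\subseteq y]\,\mathbf 1[p=j',r=r']\ \Delta^{|A'|}\phi\big(\alpha_{A,j}+M_j(j',r')\big).\tag{7}$$

This belongs to $\mathcal J$ because $|A'|\le D-1$.

The remaining terms vanish unless $A=y$, and their sum is $\sum_j\chi(\alpha_{y,j}+M_j(p,r))$. Distinct lines through $p$ meet only at $p$, so this sum equals

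$$\sum_j\chi(\alpha_{y,j})+\sum_{\lambda\ni p}\ \sum_{j\in\lambda\setminus\{p\}}\big[\chi(\alpha_{y,j}+T_{r,s(\lambda)})-\chi(\alpha_{y,j})\big].$$

Add and subtract the term $j=p$ on each line. We obtain the first term of (6), plus

$$\sum_j\chi(\alpha_{y,j})+R\,\chi(\alpha_{y,p}),\tag{8}$$

plus

$$\sum_A\sum_{\lambda,r'}\mathbf 1[A\subseteq y]\,\mathbf 1[p\in\lambda,r=r']\sum_{j\in\lambda}\big[\chi(\alpha_{A,j}+T_{r',s(\lambda)})-\chi(\alpha_{A,j})\big].\tag{9}$$

Expression (8) depends only on $(a,y,p)$. Each term of (9) uses $D$ set features and one coarse feature. Both expressions belong to $\mathcal J$, which proves (6).

Only (7) and (9) depend on $T$. They have at most $H2^D\ell q^2$ and $HR\ell$ terms, respectively. If $|\phi'|\le1$, the coefficient of each term is $2^D$-Lipschitz in $T$. Since $2^Dq^2\le H$, $R\le H$ and $2\ell\le q^2$, the total Lipschitz constant is at most $2^D\ell H(2^Dq^2+R)\le H^3$. ∎

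Let $G'$ be the derivative of $\beta\mapsto G_\beta$ at $\beta=0$, and put

$$\mu=\min_{0\le d\le D+1}|\Delta^d\phi'(t_0)|.$$

**Lemma 3.** *We have $G_\beta\in\mathcal J$ for every $\beta$. If $\mu>0$, then $G'$ maps onto $\mathcal J$. If also $|\phi'|\le1$, then every $J\in\mathcal J$ equals $G'\beta$ for some $\beta$ with*

$$\max_a\sum_I|\beta_I(a)|\le\Gamma\|J\|,\qquad\Gamma=(3^{D+1}/\mu)^{D+2}.$$

*Proof.* The first claim follows from (4), since $\mathcal D$ is closed under subsets. We have $G'\beta=\sum_I\beta_I(a)\psi_I$, where $\psi_I=\phi'(t_0+\tau\sum_{\xi\in I}\xi)$. Applying (4) to $\phi'$ gives

$$\xi^I=\frac{1}{\Delta^{|I|}\phi'(t_0)}\Big(\psi_I-\sum_{I'\subsetneq I}\xi^{I'}\Delta^{|I'|}\phi'(t_0)\Big).$$

By induction, $\xi^I$ is a linear combination of the $\psi_{I'}$ with $I'\subseteq I$. This proves surjectivity.

If $|\phi'|\le1$, then $\mu\le1$ and $\sum_{I'\subsetneq I}|\Delta^{|I'|}\phi'(t_0)|\le3^{|I|}-1$. The same induction bounds the $\ell_1$-norm of the coefficients of that combination by $(3^{D+1}/\mu)^{|I|+1}\le\Gamma$. ∎

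It remains to choose shifts $t_1,\dots,t_R$ and code values $z_1,\dots,z_R$ from which the labels can be read.

**Lemma 4.** *The analytic function*

$$P(\tau,t_0,\dots,t_R,z_1,\dots,z_R)=\det\big[\chi'(z_i+t_s)\big]_{i,s=1}^R\ \prod_{d=0}^{D+1}\Delta^d\phi'(t_0)$$

*is not identically zero.*

*Proof.* Suppose it is. Divide each difference $\Delta^d$ by $\tau^d$ and let $\tau\to0$. With $\psi=\phi^{(D+1)}$, we obtain

$$\det[\psi(z_i+t_s)]\ \prod_{d=0}^{D+1}\phi^{(d+1)}(t_0)\equiv0.$$

Since $\phi$ is analytic and is not a polynomial, the product is nonzero for some $t_0$. So the determinant vanishes identically, and any $R$ translates of $\psi$ are linearly dependent.

The span of all translates of $\psi$ therefore has dimension less than $R$. Being finite-dimensional, it is closed under pointwise limits. It is also invariant under translation, so it is closed under differentiation. Hence $\psi,\psi',\dots,\psi^{(R-1)}$ are linearly dependent, which contradicts admissibility. ∎

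**Encoding a labeling.** Suppose $P\ne0$ at the chosen parameters. List the elements of $\{\pm1\}^\ell$ as $\omega^1,\dots,\omega^R$. Define $C\in\mathbb R^{\ell\times R}$ by the nonsingular systems

$$-\sum_sC_{rs}\,\chi'(z_i+t_s)=\omega^i_r\qquad(i\in[R]),$$

and put $T^\varepsilon_{rs}=t_s+\varepsilon C_{rs}$.

For a labeling $\omega:S\to\{\pm1\}$, set $\alpha^\omega_{y,p}(a)=z_i$, where $i$ is determined by $\omega^i=(\omega(a,y,p,r))_{r\in[\ell]}$. Lemma 2 gives

$$F_{\alpha^\omega,T^\varepsilon}-F_{\alpha^\omega,T^0}=\Sigma_\varepsilon+\big(J_{\alpha^\omega,T^\varepsilon}-J_{\alpha^\omega,T^0}\big),\tag{10}$$

where

$$\Sigma_\varepsilon(x)=-\sum_s\big[\chi(z_i+t_s+\varepsilon C_{rs})-\chi(z_i+t_s)\big]=\varepsilon\,\omega(x)+O(\varepsilon^2).\tag{11}$$

**Theorem 1.** *Let $\phi$ be admissible, let $1\le\ell\le L/12$ be an integer, and let $\rho>0$. There are a set $S\subseteq\{0,1\}^{k-1}\times\{0\}$ of at least $km\ell/128$ points, a width $m'\le m/2$, and a matrix $\mathbf W^0$ with the following property. For every labeling $\omega$ of $S$, some matrix $\mathbf W^\omega$ satisfies*

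$$\omega(x)\big(f_{\mathbf W^\omega}(x)-f_{\mathbf W^0}(x)\big)>0\qquad(x\in S).$$

*All these matrices lie in $[-\rho,\rho]^{k\times m'}$ and have zero last row.*

*Proof.* By Lemma 4 and analyticity, we can choose $\tau,t_0,\dots,t_R$ in $(-\rho/2,\rho/2)$ so that $P$ is not identically zero as a function of $z$. In particular, $\mu>0$. By Lemma 3 and the implicit function theorem, the set

$$\{G_0-G_\beta:\ \|\beta\|_\infty<\rho/2\}$$

contains an open neighborhood $\mathcal O$ of zero in $\mathcal J$. Let $\mathbf W^0$ be the matrix of $F_{0,T^0}+G_0$.

The rows of $T^0$ are identical, so for $T=T^0$ the first term of (6) does not depend on $r$. Hence $F_{\alpha,T^0}\in\mathcal J$ for every $\alpha$. There are points $z$ with $P\ne0$ arbitrarily close to zero. Choose one in $[-\rho,\rho]^R$ so small that

$$F_{\alpha^\omega,T^0}-F_{0,T^0}\in\mathcal O\qquad\text{for every }\omega.$$

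By (10), the function

$$J^\omega=F_{\alpha^\omega,T^\varepsilon}-F_{0,T^0}-\Sigma_\varepsilon$$

belongs to $\mathcal J$, and it tends to $F_{\alpha^\omega,T^0}-F_{0,T^0}$ as $\varepsilon\to0$. There are finitely many labelings. By (11), we can therefore choose $\varepsilon>0$ so that $\max|T^\varepsilon_{rs}|\le\rho$ and, for every $\omega$, both $J^\omega\in\mathcal O$ and $\omega\Sigma_\varepsilon>0$ on $S$.

Choose $\beta$ with $\|\beta\|_\infty<\rho/2$ and $G_0-G_\beta=J^\omega$. Let $\mathbf W^\omega$ be the matrix of $F_{\alpha^\omega,T^\varepsilon}+G_\beta$. Then $f_{\mathbf W^\omega}-f_{\mathbf W^0}=\Sigma_\varepsilon$ on $S$. The bounds on $|S|$ and on the entries follow from (3) and (5). ∎

For a polynomial activation of degree $d$, Fact 1 limits the shattered set to $O(km\log(2d))$ points. Thus no fixed Taylor truncation of $\phi$ has the property in Theorem 1, even though $\rho$ is arbitrarily small.

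**Theorem 2.** *For every $W>0$ and $B\ge0$,*

$$\frac{km}{128}\Big\lfloor\frac L{12}\Big\rfloor\le\mathrm{Pdim}(\mathcal L)\le O(km\log(km)),$$

*with an absolute implied constant.*

*Proof.* Apply Theorem 1 with $\phi(u)=\ln(1+e^u)$, $\ell=\lfloor L/12\rfloor$ and $\rho\le W/k$. Set all biases to zero. We must still account for the partition function, which depends on $\omega$.

Pad each matrix with zero columns to width $m-1$, and append the column $we_k$. The last visible unit and the last hidden unit are then disconnected from the rest. Hence $Z=(3+e^w)Z'$, where $Z'$ is the partition function of the rest. On $S$ the appended column contributes $\ln2$ to the sum in Definition 2, whatever $w$ is.

Use $w=0$ for $\mathbf W^0$. For $\mathbf W^\omega$, solve

$$(3+e^w)Z'(\mathbf W^\omega)=4Z'(\mathbf W^0).$$

As $\rho\to0$, the ratio $Z'(\mathbf W^0)/Z'(\mathbf W^\omega)$ tends to one uniformly in $\omega$. So for small $\rho$ there is a solution with $|w|\le W$. All the machines now have the same partition function. Therefore $S$ is shattered, with the log-likelihood of the reference machine as the threshold function.

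For the upper bound, regard $e^{b_i}$, $e^{c_v}$, $e^{\mathbf W_{iv}}$ and $1/Z_\theta$ as $(k+1)(m+1)$ free variables. For binary $x$, the expression $p_\theta(x)-e^{\eta(x)}$ is a polynomial of degree at most $(k+1)(m+1)$ in them. Apply Fact 1. ∎

## 4 VC Dimension with CD-1 Approximation

We now take $\phi=\sigma$. The weights in $\mathcal T$ are tied, but $x_k=0$ on our sample, so the last row can serve as the output layer.

**Remark 2.** *Let $\mathbf W^+,\mathbf W^-\in[-2\rho,2\rho]^{k\times m'}$ have zero last rows, where $1\le m'\le m/2$ and $0<\rho\le W/(2k)$. Then $\mathcal T$ contains a function that equals*

$$\rho\,\sigma\big(\rho\,(f_{\mathbf W^+}(x)-f_{\mathbf W^-}(x))\big)\qquad\text{whenever }x_k=0.$$

*Proof.* Replace the last row of $\mathbf W^\pm$ by the constant $\pm\rho$. Concatenate the two matrices and pad with zero columns. Each column has $\ell_1$-norm at most $2k\rho\le W$. Take $(u,v)=(k,1)$ in Definition 3. ∎

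**Theorem 3.** *For every $W>0$,*

$$\frac{km}{128}\Big\lfloor\frac L{12}\Big\rfloor\le\mathrm{VC}(\mathcal T)\le O(km\log(km)),$$

*with an absolute implied constant.*

*Proof.* Apply Theorem 1 with $\ell=\lfloor L/12\rfloor$ and $\rho=W/(2k)$. By Remark 2 with $\mathbf W^+=\mathbf W^\omega$ and $\mathbf W^-=\mathbf W^0$, the set $S$ is shattered at the threshold $\rho/2$.

The upper bound follows Bartlett and Williamson [1996]. Since $\sigma$ is monotone, each set $\{f>\eta\}$ with $f\in\mathcal T$ has the form

$$\Big\{x:\ a_0+\sum_va_v\,\sigma(x^\top\mathbf W_v)>0\Big\}.$$

Put $Y_{iv}=e^{-\mathbf W_{iv}}$ and multiply the inequality by the positive quantity $\prod_v(1+\prod_iY_{iv}^{x_i})$. This gives a polynomial inequality of degree at most $km+1$ in $km+m+1$ variables. Apply Fact 1. ∎

This proof gives no estimate of the margin. To obtain one, we make Lemma 4 quantitative, using the fact that $\sigma'(u)$ is a rational function of $e^u$.

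**Lemma 5.** *Let $\phi=\sigma$ and $0<\rho\le1$. The parameters $\tau,t_0,\dots,t_R,z_1,\dots,z_R$ can be chosen in $[0,\rho]$ so that $P\ne0$ and*

$$\log\max\Big\{\frac1\mu,\ \max_{r,s}|C_{rs}|\Big\}=O\big(R^2D^3\log(RD/\rho)\big).$$

*Proof.* We have $\sigma'(u)=e^u/(1+e^u)^2$. Let $Q$ be the product of $(1+e^u)^2$ over the following arguments:

- $u=z_i+t_s+d\tau$, for $i,s\in[R]$ and $0\le d\le D$;
- $u=t_0+d\tau$, once for each pair $0\le d\le d'\le D+1$.

There are $O(R^2D^2)$ factors. Each $e^u$ is a monomial of degree at most $D+2$ in the $2R+2$ variables $e^\tau,e^{t_s},e^{z_i}$. Expanding the determinant and the differences shows that $Q$ clears all denominators of $P$. Thus $PQ$ is a polynomial in these variables with integer coefficients. Its degree is at most an integer $E=\Theta(R^2D^3)$, and it is nonzero by Lemma 4.

Put $U=\lceil E/\rho\rceil$. A nonzero polynomial of degree at most $E$ cannot vanish on the whole grid $\{1+i/U:0\le i\le E\}^{2R+2}$. Choose a grid point where $PQ\ne0$. The logarithms of its coordinates lie in $[0,\rho]$.

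At this point $|PQ|\ge U^{-E}$, by integrality. The coordinates are at most $2$, so $Q\le2^{O(E)}$. Hence $|P|\ge(2U)^{-O(E)}$.

The determinant in $P$ and its cofactors are at most $R!\,2^{DR}$ in absolute value. Each of the other $D+2$ factors of $P$ is at most $2^{D+1}$ in absolute value. The product of these bounds is $2^{O(E)}$, so every factor of $P$ has absolute value at least $(2U)^{-O(E)}$. This bounds $1/\mu$, and Cramer's rule bounds $C$. ∎

**Theorem 4.** *Fix $W>0$. Let $k$ and $m$ be sufficiently large in terms of $W$, with $m\le2^{k/\log k}$. If*

$$\log^6(km)\le\log(1/\gamma)\le\min\{k,m\},$$

*then*

$$\mathrm{fat}_\gamma(\mathcal T)=\Theta\big(km\log\log(1/\gamma)\big).$$

*Proof.* Write $\Lambda=\log(1/\gamma)$.

*Lower bound.* The hypotheses give $L=\log\min\{k,m\}\ge\log\Lambda$. We may therefore use $\ell=\lfloor(\log\Lambda)/24\rfloor$, for which $R^2\le\Lambda^{1/12}$. Take $\rho=\min\{W,1\}/(2k)$ and the parameters of Lemma 5. Put

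$$\Xi=\Gamma H^3\max\{1,\max_{r,s}|C_{rs}|\},\qquad\varepsilon=\frac{\rho}{4\Xi^2}.$$

Since $D\le\log m$, $R\le k$ and $H\le m$, Lemma 5 gives

$$\log\Xi=O_W\big(R^2\log^5(km)\big)=O_W(\Lambda^{11/12}).\tag{12}$$

Fix a labeling $\omega$ and write $\alpha=\alpha^\omega$. By Lemmas 2 and 3, there is a $\beta$ with

$$G'\beta=-(J_{\alpha,T^\varepsilon}-J_{\alpha,T^0}),\qquad\max_a\sum_I|\beta_I(a)|\le\varepsilon\Xi.$$

Let $\mathbf W^+$ and $\mathbf W^-$ be the matrices of $F_{\alpha,T^\varepsilon}+G_\beta$ and $F_{\alpha,T^0}+G_0$. Their entries lie in $[-2\rho,2\rho]$, by (5) and $\varepsilon\Xi\le\rho$. By (10),

$$f_{\mathbf W^+}-f_{\mathbf W^-}=\Sigma_\varepsilon+(G_\beta-G_0-G'\beta).$$

We have $|\sigma''|\le1$ and $|\chi''|\le2^D$. Taylor's theorem gives, on $S$,

$$|G_\beta-G_0-G'\beta|\le\tfrac12\varepsilon^2\Xi^2,\qquad|\Sigma_\varepsilon-\varepsilon\omega|\le\tfrac12R\,2^D\varepsilon^2\max|C_{rs}|^2\le\tfrac12\varepsilon^2\Xi^2.$$

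Thus $f_{\mathbf W^+}-f_{\mathbf W^-}$ is within $\varepsilon/4$ of $\varepsilon\omega$.

Since $|\sigma(u)-\frac12|\ge|u|/6$ for $|u|\le1$, the function in Remark 2 realizes $\omega$ at threshold $\rho/2$ with margin at least $\rho^2\varepsilon/8$. By (12), this margin is at least $2^{-O_W(\Lambda^{11/12})}$, which exceeds $\gamma$ for large $k$ and $m$. Equation (3) now gives $\mathrm{fat}_\gamma(\mathcal T)=\Omega(km\log\Lambda)$.

*Upper bound.* A function analytic in a complex neighborhood of a compact interval has uniform polynomial approximations whose error decreases geometrically with the degree [Trefethen, 2013, Theorem 8.2]. Hence some polynomial $\pi$ of degree $d=O_W(\Lambda)$ is within $\gamma/(mW^2)$ of $\sigma$ on $[-W,W]$.

For a function in $\mathcal T$, round its prefactor to a nearest multiple $w$ of $\gamma$, and consider

$$\hat f(x)=w\,\sigma\Big(\sum_v\mathbf W_{uv}\,\pi(x^\top\mathbf W_v)\Big).$$

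Since $\sigma'\le1/4$, replacing the inner sigmoids changes the value by at most $\gamma/4$. Rounding changes it by at most a further $\gamma/2$. So any set that $\mathcal T$ shatters with margin $\gamma$ is shattered by the functions $\hat f$, with the same thresholds.

For fixed $(u,w)$, each condition $\hat f(x)>\eta(x)$ is either constant or a strict polynomial inequality of degree at most $d+1$ in the $km$ weights. There are at most $k(2W/\gamma+2)\le2^{km}$ pairs $(u,w)$. Fact 1 gives $\mathrm{fat}_\gamma(\mathcal T)=O(km\log\Lambda)$. ∎

**Corollary 1.** *Fix $c\ge1$, and let $k^{1/c}\le m\le k^c$ with $k$ sufficiently large. For every $W>0$ and $B\ge0$, both $\mathrm{VC}(\mathcal T)$ and $\mathrm{Pdim}(\mathcal L)$ are $\Theta(km\log(km))$. The second term of (1) is*

$$\Theta\bigg(Wk^{3/2}\sqrt{\frac{m\log(km)\ln(n+1)}{n}}\bigg).$$

*All implied constants depend only on $c$.*

*Proof.* In this range $L=\Theta(\log(km))$. Apply Theorems 2 and 3. ∎

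In this range, therefore, no estimate of $\mathrm{VC}(\mathcal T)$ that uses the norm constraint can improve (1) by more than a constant factor over the estimate that ignores it. This statement concerns the size of the expression (1). Its derivation in Zhang [2015] applies the Sauer–Shelah lemma to a real-valued class, and none of our results relies on that step.

## 5 Future Direction

We have determined the order of $\mathrm{VC}(\mathcal T)$ for polynomially related $k$ and $m$, without optimizing constants. A gap remains outside that range. If $m$ is subpolynomial in $k$, is the factor $\log k$ in the upper bound necessary? If $m$ is superpolynomial in $k$, can bounded weights still shatter $\Omega(km\log m)$ points? Finally, does Theorem 1 extend to non-polynomial activations such as $e^u$, whose translates span a finite-dimensional space?
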